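# Orderings of the Accelerated Overrelaxation Method for the Model Problem: The Sharp Rate $h^{4/5}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the point Accelerated Overrelaxation (AOR) method can converge when the ordering of the unknowns is chosen together with its two real parameters. We answer this for the Dirichlet model problem with mesh size $h$ in $d\ge2$ dimensions. If $\rho$ is the spectral radius of the iterative matrix, the best value of $1-\rho$ is $h^{4/5}$, up to factors depending only on $d$. Among orderings with $q\ge 2$ colors it is $\min(q^{1/2}h,\,h^{4/5})$. Explicit orderings and parameters attain these rates. For Successive Overrelaxation (SOR), by contrast, no ordering gives more than order $h$.

**1. Introduction.** Hadjidimos [1] obtained the AOR method by adding a second parameter to SOR, and expected the extra freedom to give faster methods. For the five-point model problem the known results are negative.

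With a consistent ordering, the optimum SOR method has spectral radius $(1-\sin\pi h)/(1+\sin\pi h)\approx1-2\pi h$ (Young [2]). Varga [3] proved that no other ordering makes SOR faster. Since zero is a Jacobi eigenvalue, the optimum AOR method for a consistent ordering is the optimum SOR method itself (Avdelas and Hadjidimos [4]). For consistent orderings even semi-iteration does not help, if it is based on the interval containing the Jacobi spectrum (Eiermann and Varga [5]). Multicolor orderings (Adams and Jordan [6]) and sweeps of subdomains in opposing directions (Tavakoli [7]) have been studied as ways to keep the usual rate in parallel computation.

So neither a new ordering nor the second parameter is of any use alone. We show that together they change the order of the rate of convergence, and we find by exactly how much. In Section 3 we construct an ordering for which AOR has $1-\rho\ge ch^{4/5}$. In Section 4 we prove that no ordering and no pair of real parameters can improve this by more than a constant factor. Both results are proved in every dimension $d\ge2$, with the sharp dependence on the number of colors. We know of no earlier treatment of this joint optimization.

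**2. The AOR Matrix of the Model Problem.** Let $d\ge2$, $n\ge2$, $h=1/n$, $\Omega=\{1,\dots,n-1\}^d$ and $N=(n-1)^d$. Functions on $\Omega$ are extended by zero to $\mathbb Z^d$, where distances are measured in the maximum norm. An *edge* is a pair $(x,x+e_j)$, its ends are *neighbors*, and $\nabla_ju(x)=u(x+e_j)-u(x)$. We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $d$, and $X\asymp Y$ if also $Y\lesssim X$.

The matrix of the model problem is given by
$$(Au)(x)=2d\,u(x)-\sum_{j=1}^d\,[u(x+e_j)+u(x-e_j)],\qquad x\in\Omega .$$
Besides $\langle u,v\rangle=\sum u\bar v$ and its norm $\|u\|$, we use the energy product $\langle u,v\rangle_A=\langle Au,v\rangle$, for which $\|u\|_A^2=\sum_{x,j}|\nabla_ju(x)|^2$. The eigenvalues of $A$ are
$$\sum_j4\sin^2\frac{\alpha_j\pi}{2n}\ \ge\ \frac4{n^2}\sum_j\alpha_j^2,\qquad\alpha\in\Omega. \tag{2.1}$$
In particular,
$$\|u\|^2\le \frac{n^2}{4d}\,\|u\|_A^2. \tag{2.2}$$

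An *ordering* is a total order $\prec$ on $\Omega$. It is a *$q$-color ordering* if there is a function $g:\Omega\to\{1,\dots,q\}$ such that $g(x)<g(y)$ for all neighbors $x\prec y$. A sweep can then be carried out in $q$ parallel stages. The red-black ordering has two colors, and every ordering is an $N$-color ordering.

An ordering determines the splitting $A=D-A_L-A_U$. Here $D=2dI$, $A_U=A_L^T$, and $A_L(x,y)$ is 1 if $y\prec x$ are neighbors and 0 otherwise. For real $r$ and $\omega$, the iterative matrix of the AOR method [1] is
$$L_{r,\omega}=I-\omega(D-rA_L)^{-1}A .$$
The case $r=\omega$ is SOR.

Let $\theta_j(x)=1$ if $x\prec x+e_j$, let $\theta_j(x)=-1$ if $x+e_j\prec x$, and let $\theta_j(x)=0$ if either point lies outside $\Omega$. The skew-symmetric matrix $S=A_U-A_L$ has the form
$$s(u,v)\equiv\langle Su,v\rangle=\sum_{x,j}\theta_j(x)\,[\,u(x+e_j)\bar v(x)-u(x)\bar v(x+e_j)\,]. \tag{2.3}$$
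For $r\ne0$ put $t=2d(2-r)/r$. Then $D-rA_L=\frac r2(A+tI+S)$, and so
$$L_{r,\omega}=I-\frac{2\omega}r(I+W)^{-1},\qquad W=H+iK,\quad H=tA^{-1},\quad K=-iA^{-1}S. \tag{2.4}$$
Adjoints, norms and numerical ranges of matrices will always refer to the energy product. In this product $H$ and $K$ are self-adjoint. Note that $H$ depends only on $r$, and $K$ only on the ordering.

**3. Tile Orderings.** Formula (2.3) shows that $S$ is a discrete convection operator with velocity field $\theta$. To make $K$ small, we choose a field that is nearly free of divergence and circulates in small cells.

Fix an integer $m\ge1$. For $\alpha\in\mathbb Z^d$, the *tile* with index $\alpha$ consists of the points $x$ with $\lfloor x_j/m\rfloor=\alpha_j$ for all $j$. It is even or odd according to the parity of $\sum\alpha_j$. Put $\varepsilon(l)=(-1)^{\lfloor l/m\rfloor}$, and let $j'=j+1$ for $j<d$ and $d'=1$.

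On each tile the function $\sum_j\varepsilon(x_{j'})x_j$ takes $q_0=d(m-1)+1$ consecutive integer values. Give these values, in increasing order, the colors $1,\dots,q_0$ on even tiles and $q_0+1,\dots,2q_0$ on odd tiles. The *tile ordering* lists the points of $\Omega$ by increasing color, with ties broken arbitrarily. It is a $2q_0$-color ordering, and
$$\theta_j(x)=\varepsilon(x_{j'})\quad\text{if $x$ and $x+e_j$ lie in $\Omega$ and in the same tile.} \tag{3.1}$$
For $m=1$ it is the red-black ordering. For $d=2$ and $m=3$, one period of the colors is
$$\begin{array}{ccc|ccc}
10&9&8&3&2&1\\ 9&8&7&4&3&2\\ 8&7&6&5&4&3\\ \hline
3&4&5&6&7&8\\ 2&3&4&7&8&9\\ 1&2&3&8&9&10
\end{array}$$

The following lemma uses a bounded stream function, a device familiar from convection-diffusion theory (see, e.g., [8]).

LEMMA 1. *For the tile ordering and every complex function $u$ on $\Omega$,*
$$|s(u,u)|\le8m\,\|u\|_A^2+4(2d/m)^{1/2}\,\|u\|\,\|u\|_A .$$

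*Proof.* Let $J_j(x)=\operatorname{Im}\,[\bar u(x)u(x+e_j)]$. By (2.3), $s(u,u)=2i(\Sigma_0+\Sigma_1)$, where
$$\Sigma_0=\sum_{x,j}\varepsilon(x_{j'})J_j(x),\qquad\Sigma_1=\sum_{x,j}[\theta_j(x)-\varepsilon(x_{j'})]J_j(x).$$

Write $\varepsilon(l)=\psi(l)-\psi(l-1)$ with $|\psi|\le m/2$. Summing by parts, and using that $\psi(x_{j'})$ does not depend on $x_j$, we get
$$\Sigma_0=\sum_{x,j}\psi(x_{j'})\,[\,J_j(x)+J_{j'}(x+e_j)-J_j(x+e_{j'})-J_{j'}(x)\,].$$
Let $u_1,u_2,u_3,u_4$ be the values of $u$ at $x$, $x+e_j$, $x+e_j+e_{j'}$, $x+e_{j'}$. The bracket equals $\operatorname{Im}\,[(\bar u_3-\bar u_1)(u_4-u_2)]$. Its modulus is at most
$$\tfrac12\big(|u_3-u_1|^2+|u_4-u_2|^2\big)\le\tfrac12\big(|u_2-u_1|^2+|u_3-u_2|^2+|u_4-u_3|^2+|u_1-u_4|^2\big).$$
Therefore $|\Sigma_0|\le\frac m2\sum_j(\|\nabla_ju\|^2+\|\nabla_{j'}u\|^2)=m\|u\|_A^2$.

By (3.1), a term of $\Sigma_1$ vanishes unless $x_j\equiv-1\pmod m$. In that case its modulus is at most $2|u(x)||\nabla_ju(x)|$. Comparing $u(x)$ with each of $u(x-le_j)$, $0\le l<m$, and averaging gives
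$$|u(x)|^2\le\frac2m\sum_{l=0}^{m-1}|u(x-le_j)|^2+2m\sum_{l=1}^{m-1}|\nabla_ju(x-le_j)|^2 .$$
For fixed $j$ these segments are disjoint. By the Cauchy-Schwarz inequality,
$$|\Sigma_1|\le2\Big(\frac{2d}m\|u\|^2+2m\|u\|_A^2\Big)^{1/2}\|u\|_A .$$
The lemma follows, since $2m+4(2m)^{1/2}\le8m$. ∎

THEOREM 1. *Take the tile ordering with tiles of side $m$, and let*
$$r=\frac2{1+hm^{-1/2}},\qquad\omega=\frac r2,\qquad T=130\,(m^2+nm^{-1/2}).$$
*Then $\rho(L_{r,\omega})\le(1-1/T)^{1/2}$, and*
$$\|L_{r,\omega}^k\|_A\le(1+\sqrt2)\,(1-1/T)^{k/2}\qquad\text{for all }k\ge1 .$$

*Proof.* Here $t=2d/(nm^{1/2})$, and (2.4) reads $L_{r,\omega}=W(I+W)^{-1}$. Put $a=nm^{-1/2}$, and let $w=t\|u\|^2+s(u,u)$, with $\|u\|_A=1$, be a point of the numerical range of $W$. By (2.2) and Lemma 1,
$$0\le\operatorname{Re}w\le\frac a2,\qquad(\operatorname{Im}w)^2\le128m^2+\frac{64d}m\|u\|^2=128m^2+32a\operatorname{Re}w .$$
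Hence
$$|1+w|^2\le(1+a/2)(1+\operatorname{Re}w)+128m^2+32a\operatorname{Re}w\le T(1+2\operatorname{Re}w),$$
and so
$$\Big|\frac w{1+w}\Big|^2=1-\frac{1+2\operatorname{Re}w}{|1+w|^2}\le1-\frac1T .$$
The numerical range contains the spectrum, which gives the first assertion.

The theorem of Crouzeix and Palencia [9] states that if a rational function $f$ has no poles in the numerical range of $W$, then the norm of $f(W)$ is at most $1+\sqrt2$ times the maximum of $|f|$ on that set. Taking $f(w)=w^k/(1+w)^k$ gives the second assertion. ∎

*Note.* Since $L_{r,r/2}=\frac12(I+L_{r,r})$, a step consists of one SOR sweep followed by averaging with the previous iterate. With $m=\lfloor n^{2/5}\rfloor$, any initial error is reduced in the energy norm by a given factor in $O(h^{-4/5})$ steps. The proof uses the shape of $\Omega$ only through (2.2), so Theorem 1 also holds for the Dirichlet problem on any subset of $\Omega$.

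**4. Arbitrary Orderings.** We now fix any ordering and show that fast convergence forces two properties on $\theta$. Its divergence must be small in a weak sense (Lemma 6), and its local averages must be at most $1/2$ nearly everywhere (Lemma 7). In Theorem 2 we show that a field which comes from a total order can have both properties only to a limited degree. The matrix $W$ need not be normal, so information on its eigenvalues must first be converted into information on $H$ and $K$. This is done in Lemmas 2 to 5.

Throughout this section, $n$ is larger than a constant depending only on $d$. The smallest eigenvalue $\lambda_1\asymp n^{-2}$ of $A$ has the eigenvector $\varphi(x)=\prod_j\sin(\pi x_j/n)$, $x\in\Omega$, with $\|\varphi\|_A\asymp n^{d/2-1}$. We set
$$\Gamma=\|K\varphi\|_A/\|\varphi\|_A,\qquad\text{and}\qquad\tau=|t|\,n^2\quad\text{if }r\neq0 .$$
Thus $\Gamma\|\varphi\|_A$ is the maximum of $s(\varphi,\chi)$ over real $\chi$ with $\|\chi\|_A=1$. By (2.2),
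$$\sum_{x,j}|\varphi(x+e_j)\chi(x)-\varphi(x)\chi(x+e_j)|=\sum_{x,j}|\chi\nabla_j\varphi-\varphi\nabla_j\chi|\le n\,\|\varphi\|_A\|\chi\|_A, \tag{4.1}$$
and so $\Gamma\le n$.

LEMMA 2. *If $r\ne0$, then $\tau\lesssim\Gamma+\rho(W)$.*

*Proof.* Let $t>0$; for $t<0$ the same argument applies to $-W$. By (2.1), all eigenvalues of $A$ other than the simple eigenvalue $\lambda_1$ are at least $(1+1/d)\lambda_1$. Put $\beta=t/\lambda_1$ and $\gamma=\beta/(2d+2)$, so that $\gamma\asymp\tau$. Then $H\varphi=\beta\varphi$, and the other eigenvalues of $H$ are at most $\beta-2\gamma$.

Let $\Pi$ be the orthogonal projection onto $\varphi$, and let $W_0=H+i(I-\Pi)K(I-\Pi)$. Since $s(\varphi,\varphi)=0$, we have $W-W_0=i(K\Pi+\Pi K)$, which has norm $\Gamma$. The matrix $W_0$ is the orthogonal sum of the scalar $\beta$ and a matrix with numerical range in $\operatorname{Re}z\le\beta-2\gamma$. Hence $\|(zI-W_0)^{-1}\|_A\le1/\gamma$ on the circle $|z-\beta|=\gamma$.

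If $\Gamma<\gamma$, no matrix on the segment from $W_0$ to $W$ has an eigenvalue on this circle. Then $W$, like $W_0$, has an eigenvalue inside it, and $\rho(W)\ge\beta-\gamma\ge\gamma$. In all cases $\gamma\le\max(\Gamma,\rho(W))$. ∎

Let $\|X\|_{(p)}$ denote the $\ell^p$ norm of the singular values of $X$. Macaev's theorem [10, Chapter III] states that, for $1<p<\infty$, the strictly upper triangular part $X_+$ of a matrix $X$ in an orthonormal basis satisfies $\|X_+\|_{(p)}\le C_p\|X\|_{(p)}$, with $C_p$ independent of the order of $X$. Its use with the Schur form, as in the next lemma, is standard; compare [11].

LEMMA 3. *Let $r\ne0$, and let $w_1,\dots,w_N$ be the eigenvalues of $W$. Then $K=\Lambda+Y$, where $\Lambda$ and $Y$ are self-adjoint and $\Lambda$ has the eigenvalues $\operatorname{Im}w_l$. For every $p>d/2$,*
$$\|Y\|_{(p)}+\Big(\sum_l|\operatorname{Re}w_l|^p\Big)^{1/p}\le C(p,d)\,\tau .$$

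*Proof.* By (2.1), $\|H\|_{(p)}\le C(p,d)\,\tau$. Take an orthonormal basis in which $W$ is upper triangular. In it, $H$ has the diagonal entries $\operatorname{Re}w_l$, whose $\ell^p$ norm is at most $\|H\|_{(p)}$. The diagonal part $\Lambda$ of $K$ has the entries $\operatorname{Im}w_l$. The remaining part is $Y=-iH_++i(H_+)^*$, and Macaev's theorem applies. ∎

In Lemmas 4 to 7 we assume that the real parameters $r,\omega$ satisfy
$$\delta\equiv1-\rho(L_{r,\omega})\ge h,\qquad\text{and we put}\quad M=(18/\delta)^{1/2}. \tag{4.2}$$

LEMMA 4. *We have $|2-r|\lesssim h$. Every eigenvalue $w$ of $W$ satisfies*
$$|w|^2\le M^2(1+|\operatorname{Re}w|),\qquad\text{and hence}\qquad|w|\le2M^2 . \tag{4.3}$$

*Proof.* The product of $4\sin^2(l\pi/2n)$ over $1\le l<n$ equals $n$. Applying the inequality of the arithmetic and geometric means to each eigenvalue in (2.1), we get $\det A\ge d^N$.

The eigenvalues $z$ of $(D-rA_L)^{-1}A$ therefore have product at least $2^{-N}$, and one of them has $|z|\ge1/2$. All of them satisfy $|1-\omega z|\le1-\delta$. It follows first that $|\omega|<4$, and then that $|\operatorname{Re}z|\ge\delta/4$ for every $z$. In terms of $v=1/z$,
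$$|v|^2\le(4/\delta)\,|\operatorname{Re}v|,\qquad|v|\le4/\delta\le4n. \tag{4.4}$$

If $r=0$, one of the numbers $v$ is $2d/\lambda_1\asymp n^2$, which contradicts (4.4). So $r\ne0$ and $v=r(1+w)/2$, whence $|r|\rho(W)\le|r|+8n$. Lemma 2 and $\Gamma\le n$ now give
$$2d\,|2-r|\,n^2=|r|\tau\lesssim(|r|+1)n\le(|2-r|+3)n .$$
As $n$ is large, $|2-r|\lesssim h$, and in particular $r\ge1$. By (4.4), $|1+w|^2\le(8/\delta)(1+|\operatorname{Re}w|)$. Since $|w|^2\le2+2|1+w|^2$, (4.3) follows. ∎

LEMMA 5. *We have $\Gamma+\tau\lesssim M^2$.*

*Proof.* Lemmas 2 and 4 give $\tau\lesssim\Gamma+M^2$, so it suffices to bound $\Gamma$. We show that $\Gamma$ contributes to $K$ separately on each of $\nu$ dyadic scales, and compare the total with Lemma 3. The integer $\nu$ will be chosen at the end, depending only on $d$. The implied constants do not depend on it.

Fix a smooth real function $\eta$ supported in $(-1,1)^d$ with $\sum_{\alpha\in\mathbb Z^d}\eta(\,\cdot-\alpha)^2=1$. For $b=2,4,\dots,2^\nu$ and $\alpha\in\{0,\dots,b\}^d$, put
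$$\ell=n/b,\qquad\eta_\alpha(x)=\eta(x/\ell-\alpha),\qquad u_{b,\alpha}=\ell^{1-d/2}\eta_\alpha\varphi .$$
We may assume $\ell\ge1$. Let $Q_\alpha$ be the set of lattice points within distance $2\ell$ of $\ell\alpha$. For fixed $b$, these cubes have bounded overlap.

*Step 1. For each $b$,*
$$\Gamma^d\lesssim1+\sum_\alpha\|Ku_{b,\alpha}\|_A^d. \tag{4.5}$$

Choose a real $\chi$ with $\|\chi\|_A=1$ and $s(\varphi,\chi)=\Gamma\|\varphi\|_A$. For neighbors $x,y\in\Omega$,
$$\sum_\alpha\eta_\alpha(x)\eta_\alpha(y)=1-\tfrac12\sum_\alpha[\eta_\alpha(x)-\eta_\alpha(y)]^2=1+O(\ell^{-2}).$$
Moreover, $s(\eta_\alpha\varphi,\eta_\alpha\varphi)=0$. Let $\chi_\alpha=\eta_\alpha(\chi-c_\alpha\varphi)$, with any real constants $c_\alpha$. By (2.3) and (4.1), for large $n$,
$$\sum_\alpha s(\eta_\alpha\varphi,\chi_\alpha)\ge(\Gamma-Cn\ell^{-2})\|\varphi\|_A\ge(\Gamma-1)\|\varphi\|_A. \tag{4.6}$$

We claim that the $c_\alpha$ can be chosen so that $\sum_\alpha\|\chi_\alpha\|_A^2\lesssim1$. Let $\mathcal E_\alpha(v)$ be the sum of $|\nabla_jv|^2$ over the edges in $Q_\alpha$, and let $\Delta(x)$ be the distance from $x$ to $\mathbb Z^d\setminus\Omega$. The product rule gives
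$$\|\chi_\alpha\|_A^2\lesssim\mathcal E_\alpha(\chi-c_\alpha\varphi)+\ell^{-2}\sum_{Q_\alpha}(\chi-c_\alpha\varphi)^2. \tag{4.7}$$

If $\Delta\le\ell$ somewhere on $Q_\alpha$, then $\Delta\le5\ell$ on all of $Q_\alpha$, and we take $c_\alpha=0$.

Otherwise $\varphi$ and $\Delta$ each vary on $Q_\alpha$ by a bounded factor, and $|\nabla_j\varphi|\lesssim\varphi/\Delta$ there. We then take $c_\alpha=\sum_{Q_\alpha}\chi\big/\sum_{Q_\alpha}\varphi$. The function $\chi-c_\alpha\varphi$ has mean zero on $Q_\alpha$, so Poincaré's inequality bounds the second term of (4.7) by a multiple of the first. The Cauchy-Schwarz inequality gives $c_\alpha^2\mathcal E_\alpha(\varphi)\lesssim\sum_{Q_\alpha}\chi^2/\Delta^2$.

In both cases,
$$\|\chi_\alpha\|_A^2\lesssim\mathcal E_\alpha(\chi)+\sum_{Q_\alpha\cap\Omega}\chi^2/\Delta^2 .$$
Hardy's inequality along the grid lines gives $\sum_\Omega\chi^2/\Delta^2\lesssim\|\chi\|_A^2=1$. Summing over $\alpha$ proves the claim.

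Since $|s(u,v)|\le\|Ku\|_A\|v\|_A$, it follows from (4.6) that
$$\Gamma-1\lesssim b^{1-d/2}\Big(\sum_\alpha\|Ku_{b,\alpha}\|_A^2\Big)^{1/2}\lesssim\Big(\sum_\alpha\|Ku_{b,\alpha}\|_A^d\Big)^{1/d}.$$
The last step is Hölder's inequality for a sum of $(b+1)^d$ terms. This proves (4.5).

*Step 2. We have $\|u_{b,\alpha}\|_A\lesssim1$, and for every $f$,*
$$\sum_{b,\alpha}|\langle f,u_{b,\alpha}\rangle_A|^2\lesssim\|f\|_A^2. \tag{4.8}$$

Estimates of this kind are familiar from multilevel preconditioning [12]. The function $\eta_\alpha\varphi$ is the restriction of a smooth bounded function which vanishes on the boundary of $[0,n]^d$ and has second derivatives $O(\ell^{-2})$. Thus $\|u_{b,\alpha}\|\lesssim\ell$ and $\|Au_{b,\alpha}\|\lesssim\ell^{-1}$, and both vectors are supported in $Q_\alpha$. This gives $\|u_{b,\alpha}\|_A\lesssim1$, as well as
$$\sum_\alpha|\langle f,u_{b,\alpha}\rangle_A|^2\lesssim\min\big(\ell^2\|Af\|^2,\ \ell^{-2}\|f\|^2\big).$$
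Decompose $f=\sum f_\lambda$ along the eigenspaces of $A$. Apply the first bound to the part with $\lambda\le\ell^{-2}$ and the second to the rest. We obtain
$$\sum_\alpha|\langle f,u_{b,\alpha}\rangle_A|^2\lesssim\sum_\lambda\min\big(\ell^2\lambda,\ (\ell^2\lambda)^{-1}\big)\,\|f_\lambda\|_A^2 .$$
For each $\lambda$, the sum of these coefficients over the dyadic values of $b$ is bounded by an absolute constant. This proves (4.8).

*Step 3.* Let $f_l$ be orthonormal eigenvectors of the matrix $Y$ of Lemma 3, with eigenvalues $y_l$. By Jensen's inequality,
$$\|Yu\|_A^d\le\|u\|_A^{d-2}\sum_l|y_l|^d\,|\langle f_l,u\rangle_A|^2 .$$
Step 2 and Lemma 3 with $p=d$ therefore give $\sum_{b,\alpha}\|Yu_{b,\alpha}\|_A^d\lesssim\tau^d$. By (4.3), $\|\Lambda u_{b,\alpha}\|_A\lesssim M^2$. Summing (4.5) over the $\nu$ values of $b$, we find
$$\nu\,\Gamma^d\lesssim\nu+\tau^d+2^{\nu d}M^{2d}\lesssim\Gamma^d+2^{\nu d}M^{2d}.$$
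Taking $\nu$ larger than twice the implied constant gives $\Gamma\lesssim M^2$. ∎

Let $\Omega'=\Omega\cap[n/4,3n/4]^d$, and define
$$\Phi(f)=\sum_{x,j}\theta_j(x)\nabla_jf(x).$$
Up to sign, this is the divergence of $\theta$ tested against $f$.

LEMMA 6. *If $f$ is real and vanishes outside $\Omega'$, then*
$$|\Phi(f)|\lesssim M^2n^{d/2-1}\|f\|_A+n^{-1}\sum_x|f(x)| .$$

*Proof.* Put $\chi=f/\varphi$ on $\Omega$. On each edge $(x,y)$ that meets $\Omega'$ we have $\varphi\asymp1$ and $\varphi(y)/\varphi(x)=1+O(1/n)$. Hence $\|\chi\|_A\lesssim\|f\|_A+\|f\|/n\lesssim\|f\|_A$, and
$$\varphi(y)\chi(x)-\varphi(x)\chi(y)=f(x)-f(y)+O\big((|f(x)|+|f(y)|)/n\big).$$
Thus $\Phi(f)=-s(\varphi,\chi)+O(n^{-1}\sum|f|)$. Now use $|s(\varphi,\chi)|\le\Gamma\|\varphi\|_A\|\chi\|_A$ and Lemma 5. ∎

For an integer $k\ge2$, let $\sigma$ be the positive multiple of $\prod_j\max(0,1-|x_j|/k)$ with $\sum_{\mathbb Z^d}\sigma^2=1$, and let $G=\sigma^2$. Convolution with $G$ is a symmetric average over distances less than $k$. Call a point $z\in\Omega'$ *exceptional* if $|(G*\theta_j)(z)|>1/2$ for some $j$.

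LEMMA 7. *Suppose that $M\le n^{2/5}$, and let $k=\lceil C_1M\rceil$ with $C_1=C_1(d)$ sufficiently large. Then the exceptional points can be covered by $O(M^{5d/4})$ cubes of radius $2k$.*

*Proof.* Let $z$ be exceptional in the direction $j$. Put $u(x)=\sigma(x-z)$ and $v(x)=(x_j-z_j)u(x)$. These functions are supported in $\Omega$, and $\|u\|_A\lesssim1/k$, $\|v\|_A\lesssim1$. By (2.3),
$$s(u,v)=-\sum_x\theta_j(x)u(x)u(x+e_j)=-(G*\theta_j)(z)+O(1/k).$$
For large $C_1$ it follows that $|s(u,v)|\ge1/4\ge ck\|u\|_A\|v\|_A$, where $c=c(d)>0$ does not depend on $C_1$. We also require $cC_1\ge2$. With the proper sign, the vector $y=u/\|u\|_A\pm iv/\|v\|_A$ then satisfies
$$\langle Ky,y\rangle_A\ge ck\,\|y\|_A^2\ge2M\|y\|_A^2. \tag{4.9}$$

Take a maximal set of exceptional points with mutual distances greater than $2k$, and let $E$ be its size. The cubes of radius $2k$ about these points cover all exceptional points. The corresponding vectors $y$ have disjoint supports, no two of which are joined by an edge. They are therefore orthogonal with respect to both $A$ and $S$, and (4.9) holds on a subspace of dimension $E$.

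By (4.3), $|\operatorname{Im}w_l|\le M+M|\operatorname{Re}w_l|^{1/2}$. So $\Lambda=\Lambda_0+\Lambda_1$ with self-adjoint summands, where $\|\Lambda_0\|_A\le M$ and the eigenvalues of $\Lambda_1$ have moduli at most $M|\operatorname{Re}w_l|^{1/2}$. Let $p=5d/4$. Lemma 3, used with the exponents $p$ and $p/2>d/2$, and Lemma 5 give
$$\|\Lambda_1+Y\|_{(p)}\lesssim M\tau^{1/2}+\tau\lesssim M^2 .$$
By (4.9) and the minimax principle, $\Lambda_1+Y=K-\Lambda_0$ has at least $E$ eigenvalues not less than $M$. Hence $EM^p\lesssim M^{2p}$. ∎

THEOREM 2. *Let $d\ge2$. For all $n\ge2$ and $q\ge2$, every $q$-color ordering and all real $r$ and $\omega$,*
$$1-\rho(L_{r,\omega})\lesssim\min(q^{1/2}h,\ h^{4/5}).$$

*Proof.* The assertion is trivial if $n$ is bounded or if $\delta<h$. We may therefore assume that $n$ is large and that (4.2) holds.

*Part I: $\delta\lesssim h^{4/5}$.* We must show that $n^2\lesssim M^5$, so we may suppose that $M\le n^{2/5}$. Take $k$ from Lemma 7, and let $m=C_2k$ with a large integer $C_2=C_2(d)$ to be chosen below.

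Divide $\mathbb Z^d$ into tiles $B$ of side $m$, and fix a point $z_B$ in each. Call $B$ *good* if it lies in $[n/3,2n/3]^d$ and no exceptional point is within distance $m\log^2n$ of $z_B$. The number of tiles in that cube is $\asymp(n/m)^d$. By Lemma 7, at most $O(M^{5d/4}\log^{2d}n)$ of them fail to be good. Their proportion is
$$O\big(M^{9d/4}n^{-d}\log^{2d}n\big)=O\big(n^{-d/10}\log^{2d}n\big).$$
So for large $n$ the number of good tiles is $\asymp(n/m)^d$.

Fix a good tile $B$. Let $F$ be the indicator function of the points of $\Omega$ that come after the $\lfloor m^d/2\rfloor$th point of $B$ in the ordering. Since $F$ is nondecreasing along the ordering,
$$\theta_j\nabla_jF=|\nabla_jF|\quad\text{on every edge in }\Omega. \tag{4.10}$$
Define
$$\xi(x)=e^{-|x-z_B|/m},\qquad\zeta=\max\big(0,\ \xi-e^{-\log^2n}\big),$$
$$f_B=\zeta\,(F-G*F),\qquad P_B=\sum_{x,j}\xi(x)\,|\nabla_jF(x)| .$$
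The support of $\zeta$ lies in $\Omega'$ and contains no exceptional point.

The function $F$ takes each of the values 0 and 1 on at least a third of $B$. By the $\ell^1$ Poincaré inequality on $B$, it changes value on $\gtrsim m^{d-1}$ edges of $B$. As $\xi\ge1/e$ on $B$,
$$P_B\gtrsim m^{d-1}. \tag{4.11}$$

In the following estimates, up to the choice of $C_2$, the constants do not depend on $C_2$. For $|y|\le2k$ we have
$$\xi(x+y)\asymp\xi(x),\qquad|\zeta(x+y)-\zeta(x)|\lesssim(|y|/m)\,\xi(x). \tag{4.12}$$
For $|y|<k$, bound $|F(x)-F(x-y)|$ by the sum of $|\nabla_jF|$ along a shortest lattice path from $x$ to $x-y$, using translates of one path for all $x$. Such a path has at most $dk$ edges. With (4.12), this gives the first of the estimates
$$\sum_x\xi\,|F-G*F|\lesssim kP_B,\qquad\sum_{x,j}\xi\,|G*\nabla_jF|\lesssim P_B. \tag{4.13}$$
The second follows directly from (4.12).

Next,
$$\nabla_jf_B(x)=\zeta(x)\nabla_jF(x)-\zeta(x)(G*\nabla_jF)(x)+\nabla_j\zeta(x)\,(F-G*F)(x+e_j).$$
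By (4.12) and (4.13), the moduli of the last terms have the sum $O(kP_B/m)$. Therefore
$$|f_B|\le\xi,\qquad\sum_x|f_B|\lesssim kP_B,\qquad\sum_{x,j}|\nabla_jf_B|\lesssim P_B. \tag{4.14}$$
Using (4.10) and the symmetry of $G$, we also obtain
$$\Phi(f_B)=\sum_{x,j}\zeta\,|\nabla_jF|-\sum_{x,j}\big(G*(\zeta\theta_j)\big)\nabla_jF+O(kP_B/m).$$
Since $\zeta$ vanishes at all exceptional points, (4.12) gives
$$|G*(\zeta\theta_j)|\le\zeta\,|G*\theta_j|+O(k\xi/m)\le\tfrac12\zeta+O(k\xi/m).$$
Further, $\sum\zeta|\nabla_jF|\ge P_B-2dNe^{-\log^2n}\ge P_B/2$ for large $n$. Thus $\Phi(f_B)\ge P_B/4-O(P_B/C_2)$, and we fix $C_2$ so that
$$\Phi(f_B)\ge P_B/8. \tag{4.15}$$

Now let $f=\sum f_B$ and $P=\sum P_B$, the sums being over the good tiles. By (4.11), $P\gtrsim n^d/m$. There is one point $z_B$ in each tile, so $|f(x)|\le\sum_Be^{-|x-z_B|/m}\lesssim1$. Hence (4.14) gives
$$\|f\|_A^2\lesssim\sum_{x,j}|\nabla_jf|\lesssim P,\qquad\sum_x|f|\lesssim kP .$$
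By (4.15) and Lemma 6,
$$P\lesssim M^2n^{d/2-1}P^{1/2}+(k/n)P .$$
Since $k/n=O(n^{-3/5})$, the last term can be absorbed. Thus $n^d/m\lesssim P\lesssim M^4n^{d-2}$. As $m\lesssim M$, we conclude that $n^2\lesssim M^5$.

*Part II: $\delta\lesssim q^{1/2}h$.* By Part I we may suppose that $q\le n^{2/5}$. Let $g$ be the color function. On every edge in $\Omega$ we have $\theta_j\nabla_jg=|\nabla_jg|\ge1$. With $x_*=(n/2,\dots,n/2)$, now put
$$\zeta(x)=\max(0,\ 1-4|x-x_*|/n),\qquad f=\zeta g,\qquad P=\sum_{x,j}\zeta\,|\nabla_jg|\gtrsim n^d .$$
By the product rule, both $\Phi(f)$ and $\sum|\nabla_jf|$ equal $P+O(qn^{d-1})$. Also $n^{-1}\sum|f|\le qn^{d-1}$, and $qn^{d-1}=O(n^{-3/5}P)$. Since $0\le f\le q$, we have $\|f\|_A^2\le q\sum|\nabla_jf|\lesssim qP$. Lemma 6 therefore gives
$$P\lesssim M^2n^{d/2-1}(qP)^{1/2}.$$
Hence $n^d\lesssim P\lesssim qM^4n^{d-2}$, that is, $\delta\lesssim q^{1/2}h$. ∎

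COROLLARY. *Let $d\ge2$, $n\ge2$ and $q\ge2$. Then*
$$\sup\,[\,1-\rho(L_{r,\omega})\,]\ \asymp\ \min(q^{1/2}h,\ h^{4/5}),$$
*where the supremum is over all $q$-color orderings of the model problem and all real $r,\omega$. In particular, the supremum over all orderings is $\asymp h^{4/5}$.*

*Proof.* The upper bound is Theorem 2. For the lower bound, let $m\ge1$ be the largest integer with $2d(m-1)+2\le q$ and $m\le n^{2/5}$. Then $m\asymp\min(q,n^{2/5})$, and the tile ordering is a $q$-color ordering. Since $m^2\le nm^{-1/2}$, Theorem 1 gives $1-\rho(L_{r,\omega})\ge1/(2T)\ge m^{1/2}h/520$. ∎

**5. Final Remarks.** The gain needs the second parameter. If $r=\omega$ and $\delta\ge h$, then for large $n$ Lemma 4 and Kahan's inequality $\rho(L_{r,r})\ge|r-1|$ (see [2]) give $\delta\lesssim h$, in agreement with [3]. So additional colors cannot improve the order of the SOR rate. The best AOR rate, on the other hand, grows like the square root of the number of colors until that number reaches order $h^{-2/5}$, and then stops growing.

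Our results concern orders of magnitude as $h\to0$. The constant in Theorem 1 has not been optimized, and the bound proved there surpasses Young's value $2\pi h$ only on extremely fine meshes. Theorem 2 concerns the point AOR method with one fixed ordering and fixed real parameters. It does not restrict methods of other kinds, such as symmetric SOR with semi-iteration or multigrid, which are known to be faster. We have not determined the best constant in front of $h^{4/5}$, nor the mesh size at which a tile ordering first overtakes the optimum SOR method.
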